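# Posterior Sampling Beyond the Blow-up Time of Tilted Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tilted transport of Bruna and Han samples the posterior of a linear inverse problem from a denoising oracle, provided the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of the measurement precision fit in a window set by the susceptibility of the prior. Its iterated version skips the eigenvalues above the window, at a cost that was left open.

We show that for generic priors not even one eigenvalue can be skipped. We construct a prior with a closed-form denoiser and susceptibility at most 3 at every noise level, for which a single outlier of size $O(d)$ makes sampling NP-hard. The Ising prior behaves very differently. There the cost is governed by $\mathcal E=\sum_j\log_2\max(1,\lambda_j-\lambda_d)$: time $\exp(\mathrm{poly}(\mathcal E,\log d))$ suffices, while time $2^{o(\mathcal E)}\mathrm{poly}(d)$ does not, under the exponential time hypothesis. For a few arbitrary outliers of polynomial size, this lowers the best known running time from exponential to quasi-polynomial.

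## 1 Introduction

In a Bayesian inverse problem, the measurements rarely constrain all directions of the signal equally. A few linear combinations may be known very precisely while the others are seen through heavy noise. A diffusion prior, however, is trained to remove isotropic noise, and this mismatch is a basic obstacle to provable posterior sampling.

Bruna and Han [BH24] overcome it when the anisotropy is mild. Their tilted transport evolves the likelihood with the noised prior until the largest eigenvalue blows up. If the spectrum is narrow enough, the resulting *boosted posterior* is log-concave. For Ising models the condition is $\lambda_1-\lambda_d<1$, and this constant cannot be raised [GKK24]. Any improvement in spectral terms must therefore use more than the two extreme eigenvalues. Section 7 of [BH24] proposes to continue through several blow-ups, so that only the bulk of the spectrum has to be narrow, and asks when the error can be controlled.

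In this work, we ask what *any* algorithm can achieve when only the bulk is narrow. Our first result is an example (Theorem 2). Its prior has dimension-free susceptibility at every noise level, its bulk is arbitrarily narrow, and it has one outlier of size $O(d)$. Sampling is nevertheless NP-hard. Susceptibility bounds alone thus cannot justify skipping even the first blow-up.

Our main result shows that the Ising prior escapes this obstruction (Theorem 10). Define the *logarithmic excess*
$$\mathcal E(Q)=\sum_{j=1}^d\log_2\max\{1,\lambda_j-\lambda_d\},$$
which vanishes in the regime of [BH24]. Every Ising posterior can be sampled in time $\exp(\mathrm{poly}(\mathcal E,\log d))$, with no assumption on the eigenvectors or the observation. An exponential dependence on $\mathcal E$ is necessary (Proposition 3). The two bounds agree up to a polynomial in the exponent, and we do not close this gap.

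The algorithm replaces the single boosted posterior by a list of log-concave ones. The list is built by branching on the arithmetic structure of the outlying eigenvectors.

### 1.1 Related Work

The Ising condition $\lambda_1-\lambda_d<1$ goes back to [BB19], with mixing bounds in [EKZ22]. Its optimality was conjectured in [Kun24] and proved in [GKK24].

The closest work is that of Koehler, Lee and Risteski [KLR22], where eigenvalues above the window are called negative spikes. Their running time is exponential in the *sum* of the excesses, hence $e^{O(\lambda_1)}$ for one outlier. They also prove NP-hardness for one exponentially large outlier. This leaves outliers of polynomial size unresolved. Fast mixing is known for special outliers, such as the magnetization direction [BBD23, AKV24, MS25]. Local chains cannot handle arbitrary outliers, as the example opening Section 4 shows.

For unrestricted priors, [GJP+24] proves cryptographic hardness, and [MRR26] proves NP-hardness for a rank-one tilt with exponentially large entries. In Theorem 2 the susceptibility is bounded and the outlier has only linear size.

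We borrow several ideas. Counting integer points by a maximum-entropy product measure and Fourier inversion is due to Barvinok and Hartigan [BaH10]. Branching on integer directions and rounding constraints are familiar from integer programming [Len83, FT87]. Small excesses are linearized as in [KLR22], and overlapping pieces are combined as in [KL83].

**Notations:** $\gamma_d$ is the standard Gaussian measure or its density, and $\bar\pi$ is uniform on $\{\pm1\}^d$. For $m\in[0,1]^d$, $\mathrm{Ber}_m$ is the product measure on $\{0,1\}^d$ with mean $m$, and $H(m)$ is its entropy. The distance from $s$ to $\mathbb Z$ is $\|s\|_{\mathbb T}$.

## 2 Preliminaries

**Problem Setup.** Linear measurements with Gaussian noise turn a prior $\pi$ into the quadratic tilt
$$\mathsf T_{Q,b}\pi(dx)\propto e^{-\frac12x^\top Qx+b\cdot x}\pi(dx),$$
where $Q\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $b$ encodes the observation. As in [BH24], guarantees must hold for every observation. Running times suppress a factor polynomial in the bit length of the input.

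**Tilted Transport.** The susceptibility of $\pi$ is $\chi_t(\pi)=\sup_h\|\mathrm{Cov}[\mathsf T_{t\,\mathrm{Id},h}\pi]\|$. The log-concavity condition of [BH24] is the case $k=1$ of
$$\chi_{\lambda_k}(\pi)\,(\lambda_k-\lambda_d)<1.\tag{1}$$
Iterated tilted transport can be started at any $k$ satisfying (1).

**Log-Concave Tools.** We use the following standard results.

- *Brascamp–Lieb* [BL76]. Under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$, we have $\mathrm{Var}\,u\le\mathbb E[\nabla u^\top(\nabla^2U)^{-1}\nabla u]$.
- *Prékopa–Leindler* [BL76]. If nonnegative functions satisfy $f(\frac{g+g'}2)\ge\sqrt{f_1(g)f_2(g')}$ for all $g,g'$, then $\int f\ge(\int f_1\int f_2)^{1/2}$.
- *Concentration* [Led01]. If the law of a real variable $X$ satisfies a Poincaré inequality with an absolute constant, then $\mathbb P(|X-\mathbb EX|>Ct)\le e^{-t}/2$ for $t\ge1$, with $C$ absolute.
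- *Algorithms* [LV06]. Suppose $U$ is efficiently computable and $\beta\,\mathrm{Id}\preceq\nabla^2U\preceq\mathrm{Id}$. Then $e^{-U}$ can be sampled to total variation error $\delta$, and integrated to relative error $\delta$ with probability $1-\delta$, in time $\mathrm{poly}(d,1/\beta,1/\delta)$.

We also use the entropy inequality $\mathbb E_\rho Y\le\mathrm{KL}(\rho\|p)+\log\mathbb E_pe^Y$.

## 3 Computational Hardness Beyond the First Blow-up

We start from the known hardness of wide spectra.

**Fact 1 ([GKK24]).** *Fix $\gamma>1$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm samples $\mathsf T_{M,0}\bar\pi$ to total variation error $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$ for all $M$ with $\lambda_{\max}(M)-\lambda_{\min}(M)<\gamma$.*

A single outlier can unlock such a problem inside a prior that looks benign at every noise level.

**Theorem 2 (One Outlier Is Enough).** *For every $\delta>0$ there are a constant $C_\delta$ and explicit priors $\pi$ on $\mathbb R^d$, one for each large $d$, such that:*

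1. *The denoising oracle of $\pi$ has a closed form, and $\chi_t(\pi)\le3$ for all $t\ge0$.*
2. *Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm samples $\mathsf T_{Q,0}\pi$ to error $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$ for all $Q\succeq0$ with $\lambda_1\le C_\delta d$ and $\lambda_2\le\delta$.*

For $\delta<1/3$, condition (1) holds with $k=2$. So no polynomial-time implementation of iterated tilted transport, thermalized or not, is accurate on all these instances unless $\mathsf{NP}=\mathsf{RP}$.

The prior hides a multimodal component behind one flag coordinate. The outlier selects this component. An isotropic tilt can select it only at a precision so high that the component has little spread left.

For the Ising prior, the subset-sum argument of [KLR22] gives a much weaker obstruction. We record its quantitative form.

**Proposition 3 (The Excess Must Be Paid).** *Under the randomized exponential time hypothesis, no algorithm samples $\mathsf T_{Q,b}\bar\pi$ to error $1/4$ in time $2^{o(\mathcal E(Q))}\mathrm{poly}(d)$, even when $Q$ has rank one.*

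Both proofs are in Appendix A. The rest of the paper shows that Proposition 3 identifies the right parameter.

## 4 Posterior Sampling via Branched Transport

**A Motivating Example.** Condition the uniform measure on $\{0,1\}^d$ on $x_2+\dots+x_d=(d-1)x_1$. This is the limit of one very precise measurement. Only the two constant vectors survive, so the covariance has norm of order $d$. No exponential tilt along the measured direction makes the constraint more likely than $2^{1-d}$. Yet once $x_1$ is fixed, the continuous relaxation of the constraint is exact. We will show that a short sequence of such guesses always suffices, even when the coordinates interact.

**The Model.** We work on $\{0,1\}^d$ with weights
$$w(x)=F(A_0x)\exp\Big(\tfrac12\|Bx\|^2-\tfrac12x^\top Nx+h\cdot x\Big),\qquad Z=\sum_xw(x)>0.\tag{2}$$
The symmetric matrix $B$ represents the bulk, $N$ the small excesses, and $A_0\in\mathbb Z^{r\times d}$ the outliers. The field $h$ and the efficiently computable function $F\ge0$ are arbitrary.

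Fix $\varepsilon\le1/10$. Let $L$ be an integer, larger than an absolute constant, such that
$$\|B\|^2\le4(1-2^{-L}),\quad 0\preceq N\preceq4\,\mathrm{Id},\quad r,\ \mathrm{tr}N\le L,\quad |(A_0)_{ij}|,\ d/\varepsilon\le2^L.\tag{3}$$
Set
$$K=5L^2,\qquad R=30L^3,\qquad\eta=\frac1{100R},\qquad\eta_0=\frac{\eta}{3K},\qquad T=L^{14}.$$

**Cells and Their Boosted Posteriors.** A *cell* $\alpha$ consists of a set $I$ of free coordinates, values in $\{0,1\}$ for the other coordinates, and an integer system $Ax=y$ whose first rows are $A_0$. These constraints cut out a polytope $P_\alpha\subseteq[0,1]^d$, and we put $X_\alpha=P_\alpha\cap\{0,1\}^d$. On $P_\alpha$ the factor $F(A_0x)$ is a constant $F_\alpha$. Cells with $P_\alpha=\emptyset$ or $F_\alpha=0$ are discarded.

Define
$$G(m)=H(m)-\tfrac12m^\top Nm,\qquad\Psi(g,m)=-\tfrac12\|g\|^2+(h+Bg)\cdot m+G(m).$$
Since $\nabla^2H\preceq-4\,\mathrm{Id}$ and $\|B\|\le2$, the function $\Psi$ is jointly concave. Let
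$$m_\alpha(g)=\arg\max_{m\in P_\alpha}\Psi(g,m),\qquad f_\alpha(g)=F_\alpha(2\pi)^{-d/2}e^{\Psi(g,m_\alpha(g))},\qquad Z_\alpha=\int f_\alpha.$$
We call $f_\alpha/Z_\alpha$ the boosted posterior of the cell. Without constraints and with $N=0$, it is the auxiliary field law of [BB19, BH24] in other coordinates, and $\mathrm{Ber}_{m_\alpha(g)}$ is the output of the reverse diffusion.

**Proposition 4 (Transport in a Cell).** *The potential $U=-\log f_\alpha$ is smooth, with $2^{-L}\mathrm{Id}\preceq\nabla^2U\preceq\mathrm{Id}$. Draw $g\sim f_\alpha/Z_\alpha$, set $m=m_\alpha(g)$, and draw $x\sim\mathrm{Ber}_m$. Accept $x$ with probability $\mathbf 1_{X_\alpha}(x)\,e^{-\frac12(x-m)^\top N(x-m)}$. Then each $x\in X_\alpha$ is drawn and accepted with probability exactly $w(x)/Z_\alpha$.*

Every cell thus gives an exact rejection sampler. The difficulty is that $Z_\alpha$ can be exponentially larger than $Z$.

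**Branching.** A *reference* for $\alpha$ is a point $z\in\{0,1\}^d$ with $\mathbb E|m_\alpha(g)_i-z_i|\le2/3$ for all $i$, where $g\sim f_\alpha/Z_\alpha$. One is obtained by estimating $\mathbb E\,m_\alpha(g)$ to within $1/6$ in each coordinate and rounding.

We grow a forest of depth $K$. Its roots are the cells $\{A_0x=y\}$ with all coordinates free. Consider a cell of depth less than $K$, with matrix $A$ and reference $z$. Let $a$ be the maximum of 1 and the $\ell_1$ norms of the columns of $A$. For each *grid point* $\theta$, meaning a vector whose entries are multiples of $1/\lceil a/\eta_0\rceil$ in $[0,1]$, put
$$n=\text{a nearest integer vector to }A^\top\theta,\qquad S=\{i\in I:\|(A^\top\theta)_i\|_{\mathbb T}>\eta_0\}.\tag{4}$$
The children generated by $\theta$ are obtained by making the following two choices in all possible ways:

- fix $x_S$ to a pattern that differs from $z_S$ in at most $T$ places;
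- append an equation $n\cdot x=j$, with $j\in\mathbb Z$ and $|j|\le\|n\|_1$.

The number $a$ at most doubles at each generation, and $A$ has at most $L+K$ rows. So a cell has $e^{O(L^4)}$ grid points and $e^{O(L^{15})}$ children. There are $e^{O(L^2)}$ roots, and hence $n_c=e^{O(L^{17})}$ cells in all. Set $\Lambda=2e^{2R}n_c/\varepsilon$.

**Algorithm 1: Sampling Using Branched Transport**

1. Build the forest and compute estimates $\hat Z_\alpha\in[e^{-\varepsilon}Z_\alpha,e^\varepsilon Z_\alpha]$. Number the cells by increasing $\hat Z_\alpha$.
2. For $j=n_c,\dots,1$, repeat the following trial $\lceil2n_c\Lambda\log(1/\varepsilon)\rceil$ times.
   - Pick $i\le j$ with probability proportional to $\hat Z_i$, and run the sampler of Proposition 4 in cell $i$.
   - If it accepts a point that lies in no cell of smaller index, return this point and stop.
3. If no trial succeeds, return an arbitrary point.

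**Theorem 5 (Branched Transport).** *Under (3), Algorithm 1 can be implemented in time $e^{O(L^{17})}$, and its output is within total variation distance $O(\varepsilon)$ of $w/Z$.*

The proofs of Proposition 4 and Theorem 5 are in Appendix B. The latter rests on the covering property established next.

## 5 Quantitative Analysis of the Branching

Fix a cell and let $V\subseteq\mathbb R^I$ be the row space of $A$ restricted to the free coordinates. Let $k=\dim V$, and let $\hat A$ be a matrix whose rows form a basis of the lattice $V\cap\mathbb Z^I$. Write $\Delta(V)\ge1$ for the largest absolute value of a $k\times k$ minor of $\hat A$, with $\Delta(\{0\})=1$. Our measure of progress is
$$\mathrm{pot}(V)=\dim V+2\log_2\Delta(V).$$
A cell is *regular* if its depth plus its potential is at most $K$. Roots are regular, since they satisfy $k\le L$ and $\Delta\le(L2^L)^L$.

Call a frequency $\xi\in V$ *remote* if its $\ell_\infty$ distance to $V\cap\mathbb Z^I$ is at least $\eta$. Branching on a remote frequency lowers the potential.

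**Lemma 6 (Progress).** *Let $\dim V\le K$ and let $\xi\in V$ be remote. Suppose $n\in\mathbb Z^I$ satisfies $|\xi_i-n_i|\le\eta/(2K)$ for all $i\in I'\subseteq I$. Then $V'=V|_{I'}+\mathbb R\,n|_{I'}$ has $\mathrm{pot}(V')\le\mathrm{pot}(V)-1$.*

Conversely, if a product measure damps all remote frequencies, it certifies that the cell contains many integer points. The damping is measured by
$$c_\xi(m)=\sum_{i\in I}m_i(1-m_i)\|\xi_i\|_{\mathbb T}^2.$$

**Lemma 7 (Counting).** *Let $\alpha$ be regular with $X_\alpha\ne\emptyset$. Suppose $m\in P_\alpha$ has $c_\xi(m)\ge2R$ for all remote $\xi$. Then, for every $\zeta\in\mathbb R^d$,*
$$\log\sum_{x\in X_\alpha}e^{\zeta\cdot x-\frac12x^\top Nx}\ \ge\ \zeta\cdot m+G(m)-R.$$

The loss does not depend on $\zeta$, which is what permits arbitrary observations. The next lemma says that many coordinates can be frozen against the reference only if many are fractional.

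**Lemma 8 (Stability of the Reference).** *Let $z$ be a reference for $\alpha$, and let $m=m_\alpha(g)$ with $g\sim f_\alpha/Z_\alpha$. There is an absolute constant $C_1$ such that, for each $S\subseteq[d]$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$\#\{i\in S:|m_i-z_i|>0.9\}\le C_1\Big(t^2+\sum_{i\in S}m_i(1-m_i)\Big).$$

These lemmas combine as follows. A point missed by the regular children is far from the reference along every remote frequency. Averaging such points with a typical $m_\alpha(g)$ gives a product measure to which Lemma 7 applies. By Prékopa–Leindler, the missed mass and $Z_\alpha$ cannot then both be large.

**Proposition 9 (Covering).** *Let $\alpha$ be regular, and let $\Omega_\alpha$ be the set of points of $X_\alpha$ that lie in no regular child of $\alpha$. Then*
$$w(\Omega_\alpha)\,Z_\alpha\le2e^{2R}Z^2.\tag{5}$$
*Consequently, the cells with $Z_\alpha\le\Lambda Z$ cover a set of weight at least $(1-\varepsilon)Z$.*

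All four statements are proved in Appendix C.

## 6 Case Studies

### 6.1 Ising Models with Spectral Outliers

**Theorem 10 (Sampling at the Cost of the Logarithmic Excess).** *For every symmetric $Q$, every $b$ and every $\varepsilon\in(0,1/2)$, the measure $\mathsf T_{Q,b}\bar\pi$ can be sampled to total variation error $\varepsilon$ in time*
$$\exp\Big(O\big((\mathcal E(Q)+\log(d/\varepsilon))^{17}\big)\Big).$$
*If $\lambda_{r+1}-\lambda_{d-r}\le1$ for some $r<d/2$, the same holds with $\mathcal E(Q)$ replaced by $r+\log(2+\|Q\|)$.*

The proof is in Appendix D. In particular, polylogarithmically many outliers of quasi-polynomial size, on either side of the bulk, cost only quasi-polynomial time. The bulk may have width exactly 1, and by Fact 1 no larger constant is possible unless $\mathsf{NP}$ has randomized quasi-polynomial algorithms.

### 6.2 Noiseless Measurements

Taking $F$ to be an indicator in (2) gives exact constraints, such as fixed magnetizations or knapsack equations.

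**Corollary 11 (Integer Constraints).** *Let $\lambda_1-\lambda_d\le1$, and let $A\in\mathbb Z^{r\times d}$ have entries bounded by $W\ge1$. For any $y\in A\{\pm1\}^d$, the measure $\mathsf T_{Q,b}\bar\pi$ conditioned on $A\sigma=y$ can be sampled to error $\varepsilon$ in time $\exp(O((r+\log(dW/\varepsilon))^{17}))$.*

The bound holds however unlikely the constraint is under the unconditioned model.

## 7 Discussion and Future Work

We have studied how far tilted transport can be pushed past its first blow-up. Under a susceptibility bound alone, one outlier is already intractable. For the Ising prior, outliers cost only through their logarithms.

Several questions remain. The exponent 17 is far from optimized, and the algorithm is not practical. We do not know whether time $2^{O(\mathcal E)}\mathrm{poly}(d)$ is achievable, or even polynomial time for one outlier of polynomial size. The prior in Theorem 2 is a mixture of two product measures, so it is natural to ask whether Theorem 10 extends to every product prior. Finally, our hard instances use worst-case observations, and typical observations may be easier.

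## References

[AKV24] N. Anari, F. Koehler, T.-D. Vuong. Trickle-down in localization schemes and applications. STOC 2024.

[BaH10] A. Barvinok, J. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. Adv. Appl. Math., 2010.

[BB19] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.

[BBD23] R. Bauerschmidt, T. Bodineau, B. Dagallier. Kawasaki dynamics beyond the uniqueness threshold. Preprint, 2023.

[BH24] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

[BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[EKZ22] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap. Probab. Theory Relat. Fields, 2022.

[FT87] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica, 1987.

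[GJP+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

[GKK24] A. Galanis, A. Kalavasis, A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645.

[IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.

[KL83] R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. FOCS 1983.

[KLR22] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. COLT 2022.

[Kun24] D. Kunisky. Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation. SODA 2024.

[Led01] M. Ledoux. The Concentration of Measure Phenomenon. AMS, 2001.

[Len83] H. W. Lenstra. Integer programming with a fixed number of variables. Math. Oper. Res., 1983.

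[LV06] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.

[MRR26] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.

[MS25] D. Mikulincer, Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. Preprint, 2025.

## A Proofs of Section 3

### A.1 Proof of Theorem 2

Write points as $(s,x)\in\mathbb R\times\mathbb R^n$, with $n=d-1$. Choose an integer $D$ with $D^2\ge1+2/\delta$. Set $a=3D^2+2$ and
$$\mu=\tfrac12\mathcal N(D,\tfrac12)+\tfrac12\mathcal N(-D,\tfrac12),\qquad\pi\propto(\delta_{-1}+\delta_1)\otimes\gamma_n+e^{-an}\,\delta_0\otimes\mu^{\otimes n}.$$
Every isotropic tilt of $\pi$ is a mixture of two explicit product measures with explicit weights, so the denoiser has a closed form.

*Susceptibility.* We have
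$$\frac{d\mu}{d\gamma_1}(u)=\sqrt2\,e^{-u^2/2-D^2}\cosh(2Du)\le e^{a-1}e^{-u^2/4}.$$
Tilt $\pi$ with precision $t$ and field $(h_0,h)$, and put $c=h/(1+t)$. Given $s\ne0$, the law of $x$ is $\mathcal N(c,\mathrm{Id}/(1+t))$, under which $\mathbb Ee^{-\|x\|^2/4}\le e^{-\|c\|^2/6}$. Hence
$$p:=\mathbb P(s=0)\le\min\{1,\ e^{t/2-n-\|c\|^2/6}\}.$$

Given $s=0$, the $x_i$ are independent mixtures of Gaussians with means $(h_i\pm2D)/(2+t)$ and variance $1/(2+t)$. Each has variance at most $1+4D^2/(2+t)^2$. Their mean vector is within $(\|c\|+2D\sqrt n)/(2+t)$ of $c$. The law of total covariance gives
$$\|\mathrm{Cov}(x)\|\le1+p\,\frac{2\|c\|^2+12D^2n}{(2+t)^2}.$$

If $t\le n$, then $p\le e^{-n/2-\|c\|^2/6}$. If $t>n$, then $p\|c\|^2\le3t+6$. In both cases the last term tends to 0 as $n\to\infty$, uniformly in $t$ and $c$. For large $n$, therefore, $\|\mathrm{Cov}(s,x)\|\le\mathrm{Var}(s)+\|\mathrm{Cov}(x)\|\le3$.

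*Hardness.* Take an instance of Fact 1 with $\gamma=2$ in dimension $n$. After adding a multiple of the identity, $0\preceq M\preceq2\,\mathrm{Id}$. Put
$$Q'=M(D^2\mathrm{Id}-M/2)^{-1},\qquad Q=\mathrm{diag}(\lambda,Q').$$
Then $0\preceq Q'\preceq\delta\,\mathrm{Id}$. Under the tilt by $Q$, the unnormalized mass of $\{s\neq0\}$ is at most $2e^{-\lambda/2}$. By Jensen's inequality, that of $\{s=0\}$ is at least $e^{-an-\delta(D^2+1)n/2}$. So $\mathbb P(s\ne0)\le e^{-n}$ for $\lambda=C_\delta n$ with $C_\delta$ large.

Given $s=0$, write $x=D\sigma+\xi$, where $\sigma\in\{\pm1\}^n$ collects the mixture labels. Integrating out $\xi\sim\mathcal N(0,\mathrm{Id}/2)$ shows that the posterior law of $\sigma$ is proportional to
$$\exp\big(-\tfrac12D^2\sigma^\top Q'(\mathrm{Id}+Q'/2)^{-1}\sigma\big)=\exp(-\tfrac12\sigma^\top M\sigma).$$
Given $x$, the labels are independent with probabilities proportional to $e^{2D\sigma_ix_i}$. A sampler for $\mathsf T_{Q,0}\pi$ therefore samples $\mathsf T_{M,0}\bar\pi$ with additional error $e^{-n}$. Accuracies $\varepsilon\le2e^{-n}$ are reached by enumeration in time $\mathrm{poly}(1/\varepsilon)$. Fact 1 concludes the proof. ∎

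### A.2 Proof of Proposition 3

Consider a system of $q$ equations $x_{a_j}+x_{b_j}+x_{c_j}=1$ in $d\le3q$ binary variables. By the sparsification lemma [IPZ01] and the linear-size reduction from 3-SAT, the hypothesis excludes deciding such systems in time $2^{o(q)}$.

The integer $\rho(x)=\sum_j4^j(x_{a_j}+x_{b_j}+x_{c_j}-1)$ vanishes exactly on the solutions. The measure proportional to $e^{-2d\rho(x)^2}$ is, in the variables $2x-\mathbf 1$, a rank-one tilt of $\bar\pi$ with $\mathcal E(Q)=O(q)$. If a solution exists, the non-solutions have probability at most $2^de^{-2d}$. A few samples therefore decide the system. ∎

## B Proofs of Section 4

We use two elementary facts. First, $H$ has infinite inward slope at the boundary of the cube. So a maximizer of $\Gamma(p)=\zeta\cdot p+G(p)$ over a convex set is fractional in every coordinate in which some point of the set is fractional. Second, for any $p\in[0,1]^d$ and any $x$ in the support of $\mathrm{Ber}_p$,
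$$\zeta\cdot x-\tfrac12x^\top Nx=\log\mathrm{Ber}_p(x)+\Gamma(p)+\nabla\Gamma(p)\cdot(x-p)-\tfrac12(x-p)^\top N(x-p).\tag{6}$$
Gradients are taken in the fractional coordinates of $p$. The identity follows from $\log\mathrm{Ber}_p(x)=-H(p)-\nabla H(p)\cdot(x-p)$.

### B.1 Proof of Proposition 4

Let $\zeta=h+Bg$ and $m=m_\alpha(g)$. By the first fact, $m$ lies in the relative interior of $P_\alpha$. So $\nabla\Gamma(m)$ is orthogonal to all differences of points of $P_\alpha$. For $x\in X_\alpha$, identity (6) gives
$$f_\alpha(g)\,\mathrm{Ber}_m(x)\,e^{-\frac12(x-m)^\top N(x-m)}=F_\alpha\gamma_d(g)\,e^{(h+Bg)\cdot x-\frac12x^\top Nx}.$$
The right side integrates to $w(x)$, which proves the claim on the acceptance probability.

By the implicit function theorem, $m_\alpha$ is smooth, and $\nabla U=g-Bm_\alpha(g)$. Let $\dot m$ be the derivative of $m_\alpha$ in a direction $v$. Differentiating the orthogonality relation and testing against $\dot m$ gives
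$$q:=Bv\cdot\dot m=\sum_i\frac{\dot m_i^2}{m_i(1-m_i)}+\dot m^\top N\dot m\ \ge\ 4\|\dot m\|^2,$$
where the sum runs over fractional coordinates. Thus $0\le q\le\|B\|^2\|v\|^2/4$. Since $v^\top\nabla^2U\,v=\|v\|^2-q$, the Hessian bounds follow from (3). ∎

For later use, writing $\|v\|^2-q=\|v-B\dot m\|^2-\|B\dot m\|^2+q$ also gives
$$v^\top\nabla^2U\,v\ \ge\ \sum_i\Big(\frac1{m_i(1-m_i)}-4\Big)\dot m_i^2.\tag{7}$$

### B.2 Proof of Theorem 5

Suppose first that the references and estimates are valid and all draws are exact. By Proposition 4, a trial at stage $j$ returns each $x\in\bigcup_{i\le j}X_i$ with probability $w(x)/\sum_{i\le j}\hat Z_i$, up to a factor $e^{\pm\varepsilon}$.

Let $j^*$ be the largest index with $Z_{j^*}\le\Lambda Z$. By Proposition 9, for $j\ge j^*$ the union has weight at least $(1-\varepsilon)Z$. So a point returned at such a stage has law within $O(\varepsilon)$ of $w/Z$. At stage $j^*$, each trial succeeds with probability at least
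$$\frac{e^{-2\varepsilon}(1-\varepsilon)}{n_c\Lambda}\ge\frac1{2n_c\Lambda}.$$
The algorithm therefore passes this stage with probability at most $\varepsilon$.

Testing $P_\alpha\ne\emptyset$ and evaluating $m_\alpha$ and $U$ are convex programs. By Proposition 4, the references, estimates and draws are provided by the log-concave algorithms of Section 2. There are $e^{O(L^{17})}$ calls to these routines. Running each with error $e^{-CL^{17}}$, for $C$ large, adds at most $\varepsilon$ to the total error and keeps the time at $e^{O(L^{17})}$. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 6

If the rows of an integer matrix form a linear basis of a space $W$, its largest maximal minor is $\Delta(W)$ times the index of its row lattice among the integer points of $W$. In particular, that minor is at least $\Delta(W)$.

Let $V''=V|_{I'}$ and $k''=\dim V''$. We first show $\Delta(V'')\le\Delta(V)$. The vectors of $V\cap\mathbb Z^I$ that vanish on $I'$ form a primitive sublattice. Listing the columns of $I'$ first, we may therefore choose
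$$\hat A=\begin{pmatrix}A_1&*\\0&A_2\end{pmatrix},$$
where $A_1$ and $A_2$ have full row rank and the rows of $A_1$ span $V''$. A maximal minor of $A_1$ times a nonzero maximal minor of $A_2$ is a maximal minor of $\hat A$. This proves the inequality. We now distinguish three cases.

*Case 1: $n|_{I'}\notin V''$.* Append the row $n|_{I'}$ to a lattice basis of $V''$. Subtracting $\xi|_{I'}$ from this row does not change the maximal minors. Expanding along it gives
$$\Delta(V')\le(k''+1)\frac\eta{2K}\Delta(V'')\le\tfrac12\Delta(V).$$
The dimension grows by at most one, so the potential drops by at least one.

*Case 2: $n|_{I'}\in V''$ and $k''<k$.* Then $V'=V''$. The dimension drops and $\Delta$ does not grow.

*Case 3: $n|_{I'}\in V''$ and $k''=k$.* Again $V'=V''$, and a unique $\tilde n\in V$ agrees with $n$ on $I'$. If $\tilde n\notin\mathbb Z^I$, the rows of $\hat A$ restricted to $I'$ generate a sublattice of index at least 2. So $\Delta(V')\le\Delta(V)/2$.

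If $\tilde n\in\mathbb Z^I$, write $\xi-\tilde n=\hat A^\top\theta$ and let $a_i$ be the columns of $\hat A$. Then $|\theta\cdot a_i|\le\eta/(2K)$ on $I'$. Since $\xi$ is remote, $|\theta\cdot a_{i_0}|\ge\eta$ for some $i_0\in I$. Expand $a_{i_0}$ in any $k$ independent columns from $I'$. Some coefficient has absolute value at least 2, so exchanging that column for $a_{i_0}$ at least doubles the minor. Again $\Delta(V')\le\Delta(V)/2$. ∎

### C.2 Proof of Lemma 7

*Step 1: a local limit bound.* We show that for $p\in P_\alpha$,
$$c_\xi(p)\ge R\ \text{ for all remote }\xi\quad\Longrightarrow\quad\mathrm{Ber}_p(X_\alpha)\ge e^{-R/5}.\tag{8}$$
If $k=0$, the probability is 1. Otherwise, a draw $x\sim\mathrm{Ber}_p$ lies in $X_\alpha$ exactly when $\hat A(x-p)_I=0$. This vector is integral because $X_\alpha\ne\emptyset$. Fourier inversion gives
$$\mathrm{Ber}_p(X_\alpha)=\int_{\mathbb R^k/\mathbb Z^k}\varphi(\hat A^\top\theta)\,d\theta,\qquad\varphi(\xi)=\prod_{i\in I}\mathbb E\,e^{2\pi\mathrm i\,\xi_i(x_i-p_i)}.$$
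The $i$-th factor has squared modulus $1-4p_i(1-p_i)\sin^2(\pi\xi_i)$, so $|\varphi(\xi)|\le e^{-8c_\xi(p)}$.

If $c_\xi(p)<R$, then $\xi$ is not remote, and by periodicity we may assume $\|\xi\|_\infty<\eta$. The $i$-th factor then has real part at least $1/2$. Its imaginary part is at most $|2\pi\xi_i|^3p_i(1-p_i)/6$ in absolute value, because $x_i-p_i$ is centered. The absolute values of the arguments thus sum to at most $83\eta R<1$. Hence $\mathrm{Re}\,\varphi\ge-e^{-8R}$ on all of $V$.

Moreover, $\mathrm{Re}\,\varphi(\xi)\ge1/2$ when $\|\xi\|_\infty\le1/(8d)$. Take $k$ columns $a_j$ of $\hat A$ whose minor is $\pm\Delta$. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. So $\|\hat A^\top\theta\|_\infty\le1/(8d)$ on the set $\{\theta:\max_j|\theta\cdot a_j|\le1/(8dk)\}$. This set embeds in the torus, and its volume is
$$(4dk)^{-k}\Delta^{-1}\ge(4dK)^{-K}\ge e^{-5L^3},$$
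because $\mathrm{pot}(V)\le K$. Therefore $\mathrm{Ber}_p(X_\alpha)\ge\frac12e^{-5L^3}-e^{-8R}\ge e^{-R/5}$.

*Step 2: choosing the product measure.* Let $\mathcal C$ be the set of $p\in P_\alpha$ that agree with $m$ on its integral coordinates and satisfy $c_\xi(p)\ge R$ for all remote $\xi$. Each $c_\xi$ is concave, so $\mathcal C$ is compact and convex, and it contains $m$.

Let $p$ maximize $\Gamma(p)=\zeta\cdot p+G(p)$ over $\mathcal C$. It has the same fractional coordinates as $m$. Let $\rho$ be $\mathrm{Ber}_p$ conditioned on $X_\alpha$, and let $p'\in P_\alpha$ be its mean. By (8), $\mathrm{KL}(\rho\|\mathrm{Ber}_p)\le R/5$. By (6) and Jensen's inequality,
$$\log\sum_{x\in X_\alpha}e^{\zeta\cdot x-\frac12x^\top Nx}\ge-\tfrac R5+\Gamma(p)+\nabla\Gamma(p)\cdot(p'-p)-\tfrac12\mathbb E_\rho(x-p)^\top N(x-p).\tag{9}$$

*Step 3: the linear term.* We claim that $m-p'$ is a feasible direction for $\mathcal C$ at $p$. It preserves the equations and the integral coordinates, so only the constraints on $c_\xi$ need checking.

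Let $\xi$ be remote with $c_\xi(p)=R$. By concavity, $\nabla c_\xi(p)\cdot(m-p)\ge c_\xi(m)-c_\xi(p)\ge R$. Under $\mathrm{Ber}_p$, the variable
$$Y=\nabla c_\xi(p)\cdot(x-p)=\sum_i(1-2p_i)\|\xi_i\|_{\mathbb T}^2(x_i-p_i)$$
is a sum of independent centered terms bounded by 1, with total variance at most $R/4$. Hence $\log\mathbb Ee^Y\le R/4$. The entropy inequality gives $\nabla c_\xi(p)\cdot(p'-p)=\mathbb E_\rho Y\le R/4+R/5$.

So $\nabla c_\xi(p)\cdot(m-p')\ge R/2$ for every active constraint. Remote frequencies form a compact set modulo the lattice, and $c_\xi$ is a quadratic whose coefficients are continuous in $\xi$. Thus $p+s(m-p')\in\mathcal C$ for small $s>0$, proving the claim.

Optimality of $p$ now gives $\nabla\Gamma(p)\cdot(m-p')\le0$. By concavity of $\Gamma$,
$$\Gamma(p)+\nabla\Gamma(p)\cdot(p'-p)\ge\Gamma(p)+\nabla\Gamma(p)\cdot(m-p)\ge\Gamma(m).$$

*Step 4: the quadratic term.* Gaussian linearization and Hoeffding's lemma give
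$$\mathbb E_{\mathrm{Ber}_p}e^{\frac14(x-p)^\top N(x-p)}\le\mathbb E_{g\sim\gamma_d}e^{g^\top Ng/16}=\det(\mathrm{Id}-N/8)^{-1/2}\le e^{L/8}.$$
By the entropy inequality, the last term of (9) is at least $-2R/5-L/4$. The total loss in (9) is at most $3R/5+L/4\le R$. ∎

### C.3 Proof of Lemma 8

Let $\Theta$ be a smooth function on $[0,1]^d$ with $\partial_i\Theta(m)=0$ whenever $m_i\in(1/4,3/4)$. Outside this interval the coefficient in (7) exceeds 1. So $(\nabla\Theta\cdot\dot m)^2\le\|\nabla\Theta\|^2\,v^\top\nabla^2U\,v$ for every $v$. The Brascamp–Lieb inequality gives
$$\mathrm{Var}\,\Theta(m)\le\mathbb E\|\nabla\Theta(m)\|^2.\tag{10}$$

Put $u_i=|m_i-z_i|$, which is an affine function of $m_i$. Fix smooth functions $\phi,\psi:[0,1]\to[0,1]$ such that:

- $\phi=0$ on $[0,0.8]$ and $\phi=1$ on $[0.9,1]$;
- $\psi=1$ on $[0.8,0.9]$ and $\psi=0$ outside $[0.75,0.95]$.

Below, $C$ denotes absolute constants. Since $\mathbb Eu_i\le2/3$, we have $\phi(u_i)=0$ with probability at least $1/6$. By Cauchy–Schwarz and (10),
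$$\mathbb E\phi(u_i)^2\le6\,\mathrm{Var}\,\phi(u_i)\le6\,\mathbb E\phi'(u_i)^2\le C\,\mathbb E\psi(u_i)^2.$$

Let $X=(1+\sum_{i\in S}\phi(u_i)^2)^{1/2}$ and $Y=(1+\sum_{i\in S}\psi(u_i)^2)^{1/2}$, so that $\mathbb EX^2\le C\,\mathbb EY^2$. Both have gradients of norm at most $C$. Applying (10) to smooth functions of $X$ or $Y$ shows that their laws satisfy Poincaré inequalities with absolute constants. By concentration, with probability at least $1-e^{-t}$,
$$X\le(\mathbb EX^2)^{1/2}+Ct\le C(\mathbb EY+t)\le C(Y+t).$$
The count in the lemma is at most $X^2$, and $Y^2\le1+25\sum_{i\in S}m_i(1-m_i)$. ∎

### C.4 Proof of Proposition 9

Assume $\Omega_\alpha\ne\emptyset$, since otherwise (5) is trivial. For $E\subseteq X_\alpha$ define
$$f_E(g)=F_\alpha\gamma_d(g)\sum_{x\in E}e^{(h+Bg)\cdot x-\frac12x^\top Nx},\qquad\text{so that}\quad\int f_E=w(E).$$
Let $m^*(g)\in P_\alpha$ be the mean of the law on $\Omega_\alpha$ proportional to the summands. The logarithm of the sum is the expected exponent plus the entropy of this law. Subadditivity of entropy and $N\succeq0$ therefore give
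$$f_{\Omega_\alpha}(g)\le F_\alpha(2\pi)^{-d/2}e^{\Psi(g,m^*(g))}.\tag{11}$$

Let $\mathcal G$ be the set of $g$ for which the bound of Lemma 8 holds for all sets $S$ in (4). There are $e^{O(L^4)}$ such sets. For a suitable $t=O(L^4)$, a union bound gives $\int_{\mathcal G}f_\alpha\ge Z_\alpha/2$.

Fix $g\in\mathcal G$ and any $g'$. Write $m=m_\alpha(g)$, $m^*=m^*(g')$ and $\bar m=(m+m^*)/2$. We check that $\bar m$ satisfies the hypothesis of Lemma 7.

Let $\xi$ be remote. Then $V\ne\{0\}$, so the regular cell $\alpha$ has depth less than $K$ and was branched. Modulo the lattice, $\xi=(A^\top\theta)_I$ for some $\theta$ with entries in $[0,1]$. Let $(n,S)$ be given by (4) for the grid point nearest to $\theta$. Then
$$\|\xi_i\|_{\mathbb T}\ge\eta_0/2\ \text{ on }S,\qquad|\xi_i-n_i|\le3\eta_0/2=\eta/(2K)\ \text{ on }I\setminus S.$$
By Lemma 6, all children generated by this grid point are regular. Hence every $x\in\Omega_\alpha$ differs from $z$ in more than $T$ places of $S$.

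Put $u_i=|m_i-z_i|$ and $u_i^*=|m_i^*-z_i|$. Averaging over $\Omega_\alpha$ gives $\sum_{i\in S}u_i^*\ge T$. Let $v=\sum_{i\in S}\bar m_i(1-\bar m_i)$. We have
$$4\bar m_i(1-\bar m_i)\ge u_i(1-u_i)+u_i^*(1-u_i).$$
Splitting $S$ according to whether $u_i\le0.9$, and using $g\in\mathcal G$, we obtain
$$T\le\sum_{i\in S}u_i^*\le40v+C_1(t^2+4v).$$
Now $T=L^{14}$, whereas $t^2=O(L^8)$ and $R/\eta_0^2=O(L^{13})$. For $L$ above an absolute constant, it follows that $c_\xi(\bar m)\ge\eta_0^2v/4\ge2R$, as required.

Apply Lemma 7 with $\zeta=h+B\bar g$, where $\bar g=(g+g')/2$. Joint concavity of $\Psi$ and (11) give
$$f_{X_\alpha}(\bar g)\ge e^{-R}F_\alpha(2\pi)^{-d/2}e^{\Psi(\bar g,\bar m)}\ge e^{-R}\sqrt{f_\alpha(g)\,f_{\Omega_\alpha}(g')}.$$
The Prékopa–Leindler inequality, applied to $f_\alpha\mathbf 1_{\mathcal G}$ and $f_{\Omega_\alpha}$, yields
$$Z\ge w(X_\alpha)\ge e^{-R}\sqrt{Z_\alpha\,w(\Omega_\alpha)/2}.$$
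This is (5).

Finally, every $x$ with $w(x)>0$ lies in a root. Descending through regular children for as long as possible shows that $x\in\Omega_\alpha$ for some regular $\alpha$. If no cell with $Z_\beta\le\Lambda Z$ contains $x$, then $Z_\alpha>\Lambda Z$. By (5), all such points together have weight at most $n_c\cdot2e^{2R}Z/\Lambda=\varepsilon Z$. ∎

## D Proofs of Section 6

On $\{\pm1\}^d$, adding a multiple of the identity to $Q$ does not change the measure. Split the spectrum according to whether $\lambda_j-\lambda_d$ lies in $[0,1]$, $(1,2]$ or $(2,\infty)$. This gives
$$Q-(\lambda_d+1)\mathrm{Id}=-J+N_0+O,\qquad0\preceq J,N_0\preceq\mathrm{Id}.$$
Since $s-1\le\log_2s$ on $[1,2]$, we have $\mathrm{tr}N_0\le\mathcal E(Q)$. Also $\mathrm{rank}\,O\le\mathcal E(Q)$ and $\|O\|\le2^{\mathcal E(Q)}$.

For the second statement of Theorem 10, subtract $(\lambda_{d-r}+1)\mathrm{Id}$ instead. This gives the same form with $N_0=0$, $\mathrm{rank}\,O\le2r$ and $\|O\|\le2\|Q\|+1$.

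We make two small changes. First, replace $J$ by $J'=(1-\varepsilon/d)J$. Second, write $O=\sum_j\pm o_jo_j^\top$ with orthogonal $o_j$, and round each $o_j$ to $\tilde o_j\in q^{-1}\mathbb Z^d$. For $\sigma\in\{\pm1\}^d$ we have $|(o_j-\tilde o_j)\cdot\sigma|\le d/q$ and $|o_j\cdot\sigma|\le\sqrt{d\|O\|}$. So for an integer $q=\mathrm{poly}(d,\|O\|,1/\varepsilon)$, the two changes alter every log-weight by at most $\varepsilon$, and the measure by $O(\varepsilon)$ in total variation.

Substitute $\sigma=2x-\mathbf 1$. The weights take the form (2), with $B=2J'^{1/2}$, $N=4N_0$, and the vectors $q\tilde o_j$ as the rows of $A_0$. Condition (3) holds with
$$L=O\big(\mathrm{tr}N_0+\mathrm{rank}\,O+\log(2+\|O\|)+\log(d/\varepsilon)\big).$$
Theorem 5, applied after dividing $\varepsilon$ by a constant, proves Theorem 10.

For Corollary 11 we have $N_0=O=0$. Take $A_0=A$, and let $F$ be the indicator of the single value $(y+A\mathbf 1)/2$. ∎
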